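# A Resonance Criterion for the Regularization Proximal Point Algorithm with Non-Concentrated Parameters in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $x_{n+1}=J_{r_n}(t_nu+(1-t_n)x_n)$, with $t_n\to0$ and $\sum t_n=\infty$, in a reflexive Banach space with a uniformly Gâteaux differentiable norm. We assume that the $m$-accretive operator $A$ has a zero and that $\overline{D(A)}$ is a nonexpansive retract; the latter is automatic in uniformly smooth spaces. For parameters satisfying an explicit non-concentration condition, strong convergence can fail only through resonance with an almost periodic solution of $x'+Ax\ni0$. If the space is also strictly convex, absence of resonance is necessary and sufficient, for each such operator separately, for strong convergence to a zero for all $u$ and $x_0$. An example shows that non-concentration cannot be omitted from the sufficiency theorem.

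**AMS Subject Classification:** 47H06; 47H20; 47J25; 37A30.

**Keywords:** Accretive operators, proximal point algorithm, regularization, almost periodic trajectories, resonance.

## 1 Introduction

We consider the inclusion $0\in Ax$, where $A$ is an $m$-accretive operator in a real Banach space $E$ and $S=A^{-1}(0)$ is nonempty. Write $J_r=(I+rA)^{-1}$. The proximal point algorithm $x_{n+1}=J_{r_n}x_n$ of Rockafellar [18] is the implicit Euler scheme for

$$x'(s)+Ax(s)\ni0. \tag{1.1}$$

Güler [11] showed that it need not converge in norm. Xu [22] obtained strong convergence in Hilbert spaces for the regularized version

$$x_{n+1}=J_{r_n}\big(t_nu+(1-t_n)x_n\big),\qquad n\ge0. \tag{1.2}$$

We always assume that

$$r_n>0,\qquad t_n\in(0,1),\qquad t_n\to0,\qquad \sum_nt_n=\infty. \tag{1.3}$$

Tuyen [21] proved convergence and stability of (1.2) in uniformly smooth spaces with a weakly sequentially continuous duality mapping. He required either $r_n\to\infty$, or $\inf r_n>0$ together with bounded variation conditions on both sequences. Aoyama and Toyoda [1] treated an equivalent iteration assuming only $\inf r_n>0$, in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Buong and Phuong [3] studied related regularization methods in reflexive, strictly convex spaces with such a norm.

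These results give sufficient conditions. Some condition beyond (1.3) is needed: Cominetti, Peypouquet and Sorin [4] constructed a divergent example for the continuous analogue of (1.2) from a plane rotation, and Suzuki [19] gave a counterexample for Halpern's iteration. This raises the question of what, for a given nonlinear operator in a Banach space, actually prevents convergence.

We answer this question for *non-concentrated* parameters, as defined in Section 3. These include all parameters with $t_n=o(r_n^2)$. They also include all those for which $\{r_n\}$ is bounded and $t_n/r_n$ lies between two constant multiples of a sequence decreasing to zero. Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let $\overline{D(A)}$ be a nonexpansive retract of $E$. Put $s_n=r_0+\dots+r_{n-1}$, with $s_0=0$. Theorem 3.1 shows that (1.2) converges strongly if

$$\sum_{k=a}^bt_ke^{i\omega s_k}\longrightarrow0\quad\text{as }a\to\infty,\quad\text{subject to }\sum_{k=a}^b(t_k+r_k^2)\le1,$$

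for every frequency $\omega>0$ of an almost periodic solution of (1.1). If $E$ is strictly convex, this condition is also necessary for convergence for all $u$ and $x_0$ (Theorem 3.2). Theorem 3.5 shows that without non-concentration the algorithm can fail even when the condition holds at every frequency.

The proof uses neither weak continuity of the duality mapping nor a spectral theorem. We apply a form of Furstenberg's correspondence principle [9] to the functions $\|x_n-\cdot\|^2$, and then use a fixed point theorem in a Bochner space to produce almost periodic solutions. If $E$ is strictly convex or uniformly smooth, the fixed point theorem needed is classical. In the remaining cases we use the recent preprint [14].

## 2 Preliminaries

Unless stated otherwise, $E$ is reflexive and its norm is uniformly Gâteaux differentiable. The normalized duality mapping $j$ is then single valued, and $x\mapsto\langle v,j(x)\rangle$ is uniformly continuous on bounded sets for each $v\in E$. Uniformly smooth spaces have these properties.

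**Lemma 2.1.** *Let $X$ be a reflexive space and $V:X\to X$ a nonexpansive mapping with a fixed point. Then every nonempty bounded closed convex $V$-invariant set contains a fixed point.*

If $X$ is strictly convex, take the point of the set nearest to a given fixed point. For uniformly smooth $X$, see [10]. The general case follows from [14, Theorem 1.1], which states that every nonexpansive self-map of a nonempty bounded closed convex subset of a real reflexive space has a fixed point. We use the lemma only in subspaces of $E$ and in Bochner spaces $L^2(P;E)$. These inherit strict convexity and uniform smoothness.

**Lemma 2.2.** [17, 20] *The strong limit $Qx=\lim_{\lambda\to\infty}J_\lambda x$ exists for each $x\in E$. The mapping $Q$ is the sunny nonexpansive retraction onto $S$, and*

$$\langle x-Qx,j(q-Qx)\rangle\le0,\qquad q\in S. \tag{2.1}$$

The fixed point hypothesis of [20] is used only in the form of Lemma 2.1.

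Put $C=\overline{D(A)}$. For $x\in C$ we have $J_rx\to x$ as $r\to0$. The formula $T(h)x=\lim_nJ_{h/n}^nx$ defines a continuous semigroup of nonexpansive mappings of $C$. Its trajectories satisfy (1.1) at every positive time at which they are differentiable [6]. If $v_i=J_{\rho_i}v_{i-1}$, $w\in Az$ and $h\ge0$, Kobayashi's inequality [12] gives

$$\|v_n-T(h)z\|\le\|v_0-z\|+\|w\|\Big[\Big(\sum_{i=1}^n\rho_i-h\Big)^2+\sum_{i=1}^n\rho_i^2\Big]^{1/2}. \tag{2.2}$$

Let $\mathcal A$ be the set of almost periodic functions $a:\mathbb R\to C$ such that $a(s+h)=T(h)a(s)$ for all $s\in\mathbb R$ and $h\ge0$. Put $\mathcal P=\{a(0):a\in\mathcal A\}$. A point belongs to $\mathcal P$ if its trajectory is relatively compact and returns arbitrarily close to it at arbitrarily large times [7].

For $a,b\in\mathcal A$, the function $\|a(s)-b(s)\|$ is almost periodic and nonincreasing, hence constant. In particular, $c=a(0)$ determines $a$. We write $\bar c$ for the mean value of $a$. Then $\|\bar c-q\|\le\|c-q\|$ for all $q\in S$.

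We call $\omega>0$ a *frequency* of $A$ if, for some $a\in\mathcal A$, one of the functions $a(s)\cos\omega s$ and $a(s)\sin\omega s$ has nonzero mean. The set of frequencies is denoted by $\Lambda(A)$. Each $a\in\mathcal A$ is a uniform limit of trigonometric polynomials whose nonconstant terms have frequencies in $\Lambda(A)$ [13]. If $E$ is separable, then $\mathcal A$ is separable in the uniform norm, so $\Lambda(A)$ is countable.

**Lemma 2.3.** *If $C$ is convex or $E$ is uniformly smooth, then $C$ is a nonexpansive retract of $E$.*

*Proof.* Take limits along a free ultrafilter, and let $Wx$ be the weak limit of $J_{1/n}x$. The mapping $W$ is nonexpansive and fixes $C$ pointwise. If $C$ is convex, $W$ is a retraction onto $C$.

Let $E$ be uniformly smooth. By Lemma 2.2 for $I-W$, it suffices to show that $Wz=z$ implies $z\in C$. Put $y_n=J_{1/n}z-z$ and $d=\lim\|y_n\|$. Since $J_{1/m}z\in C$, we have $\lim_n\|y_n-y_m\|\le\|y_m\|$.

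Now let first $n$, and then $m$, tend to infinity. As $y_n\rightharpoonup0$, both $\langle y_m,j(y_n)\rangle$ and $\langle y_n,j(y_m)\rangle$ tend to zero. Thus $\langle y_m-y_n,j(y_m)-j(y_n)\rangle\to2d^2$. If $d>0$, it follows that $\|j(y_m)-j(y_n)\|\to2d$. Uniform convexity of $E^*$ then gives $\|j(y_m)+j(y_n)\|\to0$, contrary to $\langle y_m,j(y_m)+j(y_n)\rangle\to d^2$. Hence $d=0$ and $z\in C$. □

The next estimate is an implicit counterpart of the random walk bound in [5].

**Lemma 2.4.** *If $v_i=J_{\rho_i}v_{i-1}$ and $p\in S$, then*

$$\frac{\|v_n-v_{n-1}\|}{\rho_n}\le\frac{2\|v_0-p\|}{(\rho_1^2+\dots+\rho_n^2)^{1/2}}.$$

*Proof.* Put $d_{m,n}=\|v_m-v_n\|$. For $1\le m<n$, accretivity gives

$$(\rho_m+\rho_n)d_{m,n}\le\rho_md_{m,n-1}+\rho_nd_{m-1,n}.$$

Define

$$\varphi_n(\xi)=\prod_{k=1}^n(1-i\rho_k\xi)^{-1},\qquad P_{m,n}=\frac1\pi\int_{\mathbb R}\operatorname{Im}\big(\overline{\varphi_m(\xi)}\varphi_n(\xi)\big)\frac{d\xi}\xi.$$

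These numbers satisfy the same recursion with equality, and $P_{n,n}=0$. For $n\ge1$, $\varphi_n$ is the characteristic function of a positive random variable, so Dirichlet's integral gives $P_{0,n}=1$. By induction, $d_{m,n}\le2\|v_0-p\|P_{m,n}$ for $m\le n$. Finally,

$$P_{n-1,n}=\frac{\rho_n}\pi\int|\varphi_n|^2d\xi\le\frac{\rho_n}\pi\int\frac{d\xi}{1+\xi^2\sum\rho_k^2}=\frac{\rho_n}{(\sum\rho_k^2)^{1/2}}.\qquad\square$$

For the rest of this section, $E$ is separable, $R:E\to C$ is a nonexpansive retraction, and $V=T(1)R$. Fix a ball $B\subset E$. Let $\mathcal K$ be the closed convex hull, for pointwise convergence, of the functions $\frac12\|y-\cdot\|^2$ with $y\in B$. This is a compact metrizable set of nonnegative convex functions, uniformly bounded and uniformly Lipschitz on bounded sets.

For each $v\in E$, uniform Gâteaux differentiability gives

$$\tau(z+\varepsilon v)+\tau(z-\varepsilon v)-2\tau(z)=o(\varepsilon),$$

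uniformly for $\tau\in\mathcal K$ and bounded $z$. By convexity, the difference quotients converge uniformly to the derivative $\tau'(z)v$. This derivative is therefore continuous and affine in $\tau$. It is also uniformly continuous in $z$ on bounded sets, uniformly in $\tau$. For $x\in E$, define

$$F_x(\tau)=-\tau'(Qx)(x-Qx).$$

Convexity shows that $F_x(\tau)\le0$ implies $\tau(Qx)\le\tau(x)$.

**Lemma 2.5.** *Fix $x\in E$ and put $p=Qx$. There is a function $\beta(\kappa)$, tending to zero as $\kappa\to\infty$, with the following property. If $\tau\in\mathcal K$ and $c$ minimizes $\tau+\frac\kappa2\|\cdot-p\|^2$, then*

$$\big|F_x(\tau)-\kappa\langle x-p,j(c-p)\rangle\big|\le\beta(\kappa).$$

*In particular, $F_x(\tau)\le0$ if there is a minimizer in $S$ for every positive integer $\kappa$.*

*Proof.* We have $\|c-p\|^2\le2\tau(p)/\kappa$ and $\kappa\langle x-p,j(c-p)\rangle=-\tau'(c)(x-p)$. Apply the uniform continuity of the derivative, and then (2.1). □

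Let $\theta$ be the left shift on the compact convex set

$$\Omega=\{(\tau_k)_{k\in\mathbb Z}\in\mathcal K^{\mathbb Z}:\ \tau_{k+1}\circ V\le\tau_k\text{ for all }k\}.$$

**Lemma 2.6.** *Let $P$ be a $\theta$-invariant Borel probability measure on $\Omega$, and let $x\in E$.*

i) *For each $\varepsilon>0$, the set of $k\ge0$ with $\int|F_x(\tau_k)-F_x(\tau_0)|\,dP<\varepsilon$ is infinite and has bounded gaps.*

ii) *If, on the support of $P$, we have $\tau_0(Q\bar c)\le\tau_0(c)$ for all $c\in\mathcal P$, then $F_x(\tau_0)\le0$ almost everywhere.*

*Proof.* Put $p=Qx$ and fix $\kappa\ge1$. On $L^2(P;E)$ consider

$$\Phi(\xi)=\int\Big(\tau_0(\xi)+\frac\kappa2\|\xi-p\|^2\Big)dP,\qquad\mathcal V\xi=V\circ\xi\circ\theta^{-1}.$$

The functional $\Phi$ is continuous, convex and coercive. The mapping $\mathcal V$ is nonexpansive and fixes the constant $p$. Invariance of $P$ and the definition of $\Omega$ give $\Phi(\mathcal V\xi)\le\Phi(\xi)$. By Lemma 2.1, $\Phi$ has a minimizer $c$ satisfying

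$$c\circ\theta=V\circ c\quad\text{almost everywhere}.$$

Replace $c$ on measurable sets by constants from a countable dense subset of $E$. This comparison shows that, almost everywhere, the value of $c$ minimizes $\tau_0+\frac\kappa2\|\cdot-p\|^2$. In particular, $c$ is essentially bounded.

i) Put $G(z)=\kappa\langle x-p,j(z-p)\rangle$. Lemma 2.5 gives $|F_x(\tau_k)-G(V^kc)|\le\beta(\kappa)$ for $k\ge0$. The functions $G\circ V^k$ are equicontinuous and uniformly bounded on balls. By a diagonal argument and dominated convergence, $\{G(V^kc)\}$ is relatively compact in $L^1(P)$. Since $\kappa$ is arbitrary, $\{F_x(\tau_k):k\ge0\}$ is totally bounded in $L^1(P)$.

Thus there is $k_0$ such that each $F_x(\tau_k)$ is within $\varepsilon$ of some $F_x(\tau_{k'})$ with $0\le k'\le k_0$. For $k\ge k_0$, invariance shows that $k-k'$ belongs to the required set.

ii) The law $\mu$ of $c$ is $V$-invariant. If $z$ is in its support, then

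$$\mu(B(V^kz,\varepsilon))\ge\mu(B(z,\varepsilon))>0.$$

Hence $\{V^kz\}$ is totally bounded. Poincaré recurrence and nonexpansiveness give $\|V^kz-z\|\le2\varepsilon$ for infinitely many $k$. It follows that $z\in C$, and that its trajectory is relatively compact and recurrent. So $z\in\mathcal P$.

We have shown that $c\in\mathcal P$ almost everywhere. Since $\|Q\bar c-p\|\le\|c-p\|$, the hypothesis makes $Q\bar c\in S$ another minimizer. Apply Lemma 2.5. □

## 3 Main results

A finite interval $I$ of nonnegative integers is a *short block* if $\sum_{k\in I}(t_k+r_k^2)\le1$. The notation $\lim_I$ refers to limits over short blocks as $\min I\to\infty$; we admit the empty block, with $\min\emptyset=\infty$. The parameters are *non-resonant at $\omega>0$* if

$$\lim_I\sum_{k\in I}t_ke^{i\omega s_k}=0. \tag{NR}$$

Let $m(k,H)$ be the sum of all $t_i$ with $|s_i-s_k|\le H$. Given $M>0$, call the index $k$ *$H$-crowded* if

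$$m(k,1)>\frac MH\min\{1,m(k,H)\}.$$

The parameters are *non-concentrated* if there is $M$ such that, for every integer $H\ge1$,

$$\lim_I\sum\{t_k:\ k\in I,\ k\text{ is }H\text{-crowded}\}=0. \tag{NC}$$

Roughly, the weight of a unit time interval should be small, and not much larger than the average weight nearby.

**Theorem 3.1.** *Let $E$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm. Let $A$ be $m$-accretive with $S\ne\emptyset$, and let $\overline{D(A)}$ be a nonexpansive retract of $E$. Suppose that*

i) *the parameters satisfy (1.3) and* (NC);

ii) (NR) *holds at every $\omega\in\Lambda(A)$.*

*Then, for all $u,x_0\in E$, the sequence (1.2) converges strongly to $Qu$.*

*Proof.* Let $R$ be a nonexpansive retraction onto $C$. There is a separable closed subspace that contains $u$ and $x_0$ and is invariant under $R$ and all resolvents. The part of $A$ in this subspace satisfies the hypotheses and has no new frequencies. We may therefore assume that $E$ is separable.

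Put $p=Qu$ and $D=\max\{\|u-p\|,\|x_0-p\|\}$, and assume $D>0$. All iterates lie in the closed ball $B$ with center $p$ and radius $D$. If $v_k=x_k$ and $v_{i+1}=J_{r_i}v_i$ for $i\ge k$, then

$$\|x_n-v_n\|\le2D\sum_{k\le i<n}t_i. \tag{3.1}$$

Set $f_k=\langle u-p,j(x_k-p)\rangle$, so that $|f_k|\le D^2$.

**Step 1. It suffices to prove**

$$\limsup_I\sum_{k\in I}t_kf_k\le0. \tag{3.2}$$

If $v\in B$, $w\in Av$ and $z=J_\lambda u$, accretivity gives

$$\langle u-z,j(v-z)\rangle\le\lambda\|w\|\,\|v-z\|.$$

Fix $\varepsilon\in(0,1/2)$. By Lemma 2.2, there is $\eta>0$ such that $f_k\le\varepsilon$ whenever $\|x_k-v\|\le\eta$ for some $v\in B$ and $w\in Av$ with $\|w\|\le\eta$. Choose $\delta\in(0,\varepsilon)$ with $4D\delta\le\eta$, and put $\Gamma=(2D/\eta)^2$.

Divide a tail of the integers into consecutive intervals $[a,b)$ with $\delta\le\sum_{a\le k<b}t_k\le2\delta$. If $k\in[a,b)$ and $\sum_{a\le i<k}r_i^2\ge\Gamma$, then $f_k\le\varepsilon$ by (3.1) and Lemma 2.4. The other indices of $[a,b)$ form a union of short blocks and single indices, whose number is bounded in terms of $\Gamma$. Thus (3.2) gives

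$$\sum_{a\le k<b}t_kf_k\le2\varepsilon\delta+o(1).$$

Put $\alpha_k=\|x_k-p\|^2$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle$ and the condition $t_k\to0$ yield

$$\alpha_{k+1}\le(1-t_k)\alpha_k+2t_k(f_k+o(1)).$$

Iterating over $[a,b)$, we obtain

$$\alpha_b\le e^{-\delta}\alpha_a+4\varepsilon\delta+8D^2\delta^2+o(1).$$

Also $\alpha_k\le\alpha_a+4D^2\delta+o(1)$ for $k\in[a,b)$. Hence $\limsup\alpha_k$ is at most $\varepsilon$ times a constant depending only on $D$. This proves the reduction.

**Step 2. Selection of blocks.** Suppose that (3.2) fails. Then there are $\alpha>0$ and arbitrarily late short blocks $I$ with $\sum_It_kf_k\ge\alpha$. Choose a dense sequence $\{q_i\}$ in $S$, and enumerate $\Lambda(A)$.

For $q\in S$ we have $\|x_{k+1}-q\|\le\|x_k-q\|+2Dt_k$, and the oscillation of $\|x_k-q\|$ is at most $2D$. Its total variation on a short block is therefore at most $6D$.

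Fix $l\ge2$, and choose $N\ge l$ so that $2D^2(l+6Dl^2+1)/N\le\alpha/2$. Divide a sufficiently late $I$ into consecutive pieces whose weights $\sum t_k$ lie in $[1/N,2/N]$, and a remainder of weight less than $1/N$. Discard the remainder and all pieces on which $\sum r_k^2>1/l$. Discard also the pieces on which some $\|x_k-q_i\|$, $i\le l$, oscillates by more than $1/l$.

The discarded indices contribute at most $\alpha/2$ to $\sum_It_kf_k$. So one remaining piece $I_l$ satisfies

$$\sum_{I_l}t_kf_k\ge\frac\alpha2\sum_{I_l}t_k,\qquad\sum_{I_l}t_k\le\frac2l,\qquad\sum_{I_l}r_k^2\le\frac1l. \tag{3.3}$$

Let $a_l=s_{\min I_l}$ and $b_l=s_{\max I_l}$. Let $I_l^\circ$ consist of those $k\in I_l$ that are not $l$-crowded and satisfy $a_l+3l\le s_k\le b_l-3l$.

Condition (NC) implies that the weight which a late short block gives to any unit time interval tends uniformly to zero. Indeed, either all the indices concerned are $H$-crowded, or their total weight is at most $M/H$; and $H$ is arbitrary.

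The weight of $I_l$ is at least $1/N$, with $N$ independent of $I$. By taking $I$ late enough, we can therefore arrange two further properties. First, $I_l\setminus I_l^\circ$ carries at most the fraction $1/l$ of the weight of $I_l$. Second, $|\sum_{I_l}t_ke^{i\omega s_k}|\le l^{-1}\sum_{I_l}t_k$ for the first $l$ frequencies $\omega$.

Put $w_l=\sum_{I_l^\circ}t_k$, and let $\nu_l$ be the probability measure with mass $t_k/w_l$ at $s_k$ for $k\in I_l^\circ$. Define $y(s)=x_k$ for $s_{k-1}<s\le s_k$, and $y(s)=x_0$ for $s\le0$. From now on, limits in $l$ are taken along a fixed free ultrafilter. We have

$$\lim_l\int\langle u-p,j(y(s)-p)\rangle\,d\nu_l\ge\frac\alpha2,\qquad\lim_l\int e^{i\omega s}d\nu_l=0\quad(\omega\in\Lambda(A)). \tag{3.4}$$

**Step 3. Estimates on the selected blocks.** By (2.2), (3.1), (3.3) and the density of $D(A)$ in $C$, every $z\in C$ satisfies

$$\|y(s+h)-T(h)z\|\le\|y(s)-z\|+o(1), \tag{3.5}$$

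uniformly for $a_l\le s\le s+h\le b_l$. Since $y(s)\in C$ there, we also have

$$\|y(s)-Rx\|\le\|y(s)-x\|,\qquad x\in E. \tag{3.6}$$

The choice of $I_l$ and the density of $\{q_i\}$ show that, for each $q\in S$, there is a number $\gamma(q)$ with

$$\tfrac12\|y(s)-q\|^2\longrightarrow\gamma(q)\quad\text{uniformly on }[a_l,b_l]. \tag{3.7}$$

We claim that

$$\lim_l\frac1l\int_{b_l-l}^{b_l}\tfrac12\|y(s)-x\|^2ds\ge\gamma(Qx),\qquad x\in E. \tag{3.8}$$

Put $z=J_\lambda x$. Accretivity gives

$$\frac{r_k}\lambda\langle x-z,j(x_{k+1}-z)\rangle\le\tfrac12\|x_k-z\|^2-\tfrac12\|x_{k+1}-z\|^2+O(t_k).$$

Summing, we see that $\int_{b_l-l}^{b_l}\langle x-z,j(y(s)-z)\rangle ds$ is bounded above independently of $l$. Now average the inequality

$$\tfrac12\|y(s)-x\|^2\ge\tfrac12\|y(s)-z\|^2-\langle x-z,j(y(s)-z)\rangle,$$

take the limit in $l$, and let $\lambda\to\infty$. Lemma 2.2 and (3.7) give (3.8).

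**Step 4. An invariant measure.** Fix $\eta\in(0,1]$. Let $\nu_l^\eta$ be the convolution of $\nu_l$ with the uniform distribution on $[0,\eta]$. Define a second measure $\bar\nu_l$ by spreading the mass $t_k/w_l$ uniformly over $[s_k-l-1,s_k+l+1]$, for every $k\in I_l$.

The total mass of $\bar\nu_l$ tends to one, and its mass outside $[a_l+l,b_l-l]$ tends to zero. Its distance in total variation from its unit translate also tends to zero. Moreover,

$$\nu_l^\eta\le\frac{4M}\eta\,\bar\nu_l. \tag{3.9}$$

To check this, suppose that the density of $\nu_l^\eta$ is nonzero at $s$, and choose $k\in I_l^\circ$ with $0\le s-s_k\le\eta$. That density is at most

$$\frac{m(k,1)}{\eta w_l}\le\frac{Mm(k,l)}{\eta lw_l}.$$

All indices counted in $m(k,l)$ belong to $I_l$, so the density of $\bar\nu_l$ at $s$ is at least $m(k,l)/(4lw_l)$. This proves (3.9).

Transport $\bar\nu_l$ and $\nu_l^\eta$ to $\mathcal K^{\mathbb Z}$ by the mapping

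$$s\longmapsto\big(\tfrac12\|y(s+k)-\cdot\|^2\big)_{k\in\mathbb Z}.$$

Let $P$ and $P^\eta$ be the weak limits of the resulting measures. Then $P$ is a $\theta$-invariant probability measure, and $P^\eta\le(4M/\eta)P$. By (3.5), (3.6) and separability, $P$ is carried by $\Omega$. The barycenter of $P^\eta$ is the point $(\sigma_k^\eta)\in\Omega$ given by

$$\sigma_k^\eta(x)=\lim_l\int\tfrac12\|y(s+k)-x\|^2d\nu_l^\eta(s).$$

Fix $k\in\mathbb Z$ and $c=a(0)\in\mathcal P$. By (3.4) and approximation by trigonometric polynomials,

$$\int a(s'-s-k)\,d\nu_l^\eta(s)\longrightarrow\bar c\quad\text{uniformly in }s'.$$

For $s'\in[b_l-l,b_l]$, (3.5) and Jensen's inequality therefore give

$$\int\tfrac12\|y(s+k)-c\|^2d\nu_l^\eta\ge\int\tfrac12\|y(s')-a(s'-s-k)\|^2d\nu_l^\eta-o(1)\ge\tfrac12\|y(s')-\bar c\|^2-o(1).$$

Average over $s'$ and apply (3.8) and (3.7). We obtain

$$\sigma_k^\eta(c)\ge\gamma(Q\bar c)=\sigma_k^\eta(Q\bar c),\qquad c\in\mathcal P,\ k\in\mathbb Z. \tag{3.10}$$

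Consider the empirical measures of the first $n$ shifts of the point $(\sigma_k^\eta)$. Each of their weak cluster points is $\theta$-invariant. By (3.10), it satisfies the hypothesis of Lemma 2.6 ii). Hence, for every $x\in E$,

$$\frac1n\sum_{k=0}^{n-1}\max\{F_x(\sigma_k^\eta),0\}\longrightarrow0. \tag{3.11}$$

On the other hand, $F_x$ is continuous and affine, so

$$|F_x(\sigma_k^\eta)-F_x(\sigma_0^\eta)|\le\frac{4M}\eta\int|F_x(\tau_k)-F_x(\tau_0)|\,dP.$$

If $F_x(\sigma_0^\eta)>0$, Lemma 2.6 i) would give $F_x(\sigma_k^\eta)\ge\frac12F_x(\sigma_0^\eta)$ on an infinite set of indices with bounded gaps. This contradicts (3.11). Thus $F_x(\sigma_0^\eta)\le0$, and so

$$\sigma_0^\eta(x)\ge\sigma_0^\eta(Qx)=\gamma(Qx),\qquad x\in E. \tag{3.12}$$

**Step 5. Conclusion.** Define $\sigma\in\mathcal K$ by

$$\sigma(x)=\lim_l\int\tfrac12\|y(s)-x\|^2d\nu_l(s).$$

For $z\in C$, (3.5) and the continuity of $T(\cdot)z$ give $\limsup_{\eta\to0}\sigma_0^\eta(z)\le\sigma(z)$. Together with (3.6), (3.12) and (3.7), this shows that

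$$\sigma(x)\ge\sigma(Rx)\ge\gamma(QRx)=\sigma(QRx),\qquad x\in E.$$

Also $\|QRx-p\|\le\|x-p\|$. Consequently $\sigma+\frac\kappa2\|\cdot-p\|^2$ has a minimizer in $S$ for every $\kappa>0$. Lemma 2.5 yields $F_u(\sigma)\le0$. But $F_u(\sigma)$ is the first limit in (3.4), which is at least $\alpha/2$. This contradiction proves (3.2). □

**Theorem 3.2.** *Let $E$ and $A$ be as in Theorem 3.1, and let $E$ be strictly convex. Suppose that (1.3) and* (NC) *hold. Then the following are equivalent:*

i) *for all $u,x_0\in E$, the sequence (1.2) converges strongly to a zero of $A$;*

ii) (NR) *holds at every $\omega\in\Lambda(A)$.*

*Proof.* By Theorem 3.1, we only need to show that i) implies ii).

First, $\mathcal A$ is convex. Let $a,b\in\mathcal A$ have constant distance $d$, and let $0\le\lambda\le1$. The point $T(h)R((1-\lambda)a(s)+\lambda b(s))$ is within $\lambda d$ of $a(s+h)$ and within $(1-\lambda)d$ of $b(s+h)$. By strict convexity it equals $(1-\lambda)a(s+h)+\lambda b(s+h)$. Taking $h=0$ shows that the convex combination lies in $C$, and general $h$ shows that it is a trajectory.

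The set $\mathcal A$ is also closed under translations and uniform limits. Let $\omega$ be a frequency of $a\in\mathcal A$. Averaging the translates $a(\cdot+h)$ with weight $1+\cos\omega h$, we find that $\mathcal A$ contains a function

$$q+v_1\cos\omega s+v_2\sin\omega s,\qquad(v_1,v_2)\ne(0,0).$$

For $\zeta\in\mathbb C$, put $\iota(\zeta)=q+(\operatorname{Re}\zeta)v_1+(\operatorname{Im}\zeta)v_2$. By convexity, $s\mapsto\iota(e^{i\omega s}\zeta)$ belongs to $\mathcal A$ whenever $|\zeta|\le1$. In particular, $\|\iota(e^{i\omega s})-q\|$ is a nonzero constant, so $\iota$ is injective. These trajectories are differentiable and hence satisfy (1.1). It follows that

$$J_r\iota(\zeta)=\iota\Big(\frac\zeta{1-i\omega r}\Big),\qquad|\zeta|\le1.$$

Take $u=x_0=\iota(1)$. Then $x_k=\iota(\zeta_k)$, where

$$(1-i\omega r_k)\zeta_{k+1}=\zeta_k+t_k(1-\zeta_k).$$

The only zero of $A$ in the image of the unit disc is $q$. Thus i) implies $\zeta_k\to0$.

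On a short block starting at $n$, put $\Pi_k=\prod_{n\le m<k}(1-i\omega r_m)$. Then $1\le|\Pi_k|\le e^{\omega^2/2}$ and

$$\Pi_{k+1}\zeta_{k+1}-\Pi_k\zeta_k=t_k\Pi_k(1-\zeta_k).$$

Hence the partial sums of $t_k\Pi_k$ over the block tend uniformly to zero. The numbers $e^{-i\omega(s_k-s_n)}/\Pi_k$ have modulus at most one. Their total variation on the block is at most $\omega^2/2$, because $|e^{-i\omega r}-1+i\omega r|\le\omega^2r^2/2$. Summation by parts and complex conjugation give (NR). □

**Remark 3.3.** If $t_n=o(r_n^2)$, the weights of short blocks tend to zero. Then (NC) holds, and (NR) holds at every frequency.

Condition (NC) also holds if $r_n\le\bar r$ and $c_1\beta_n\le t_n/r_n\le c_2\beta_n$, where $c_1>0$ and $\beta_n\downarrow0$. Indeed, let $k'$ be the first index with $s_{k'}\ge s_k-1$. For large $k$,

$$m(k,1)\le c_2(2+\bar r)\beta_{k'},\qquad m(k,H)\ge c_1(H-1-\bar r)\beta_{k'}.$$

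Since also $m(k,H)\ge m(k,1)$, a single $M$ works for all $H$.

**Remark 3.4.** Take $r_n=1/(n+1)$ and

$$t_n=\int_{s_n}^{s_{n+1}}\frac{2+\cos\phi(s)}{4(1+s)}\,ds.$$

Condition (NC) holds for every continuous $\phi$. In (NR), the sums may be replaced by the corresponding integrals. If $\phi(s)=s$, the only resonant frequency is $1$. In the setting of Theorem 3.2, the algorithm then works exactly for those operators with $1\notin\Lambda(A)$. If $\phi(s)=s+\sqrt s$, there is no resonant frequency, and it works for every operator covered by Theorem 3.1.

We now show that (NC) cannot be deleted. The renorming below adapts the martingale method of Pisier [15]; see Raja [16] for its use on weakly compact sets.

**Theorem 3.5.** *There are a separable reflexive space $E$ with a uniformly Gâteaux differentiable norm, a densely defined linear $m$-accretive operator $A$ with $S=\{0\}$, and parameters satisfying (1.3) and* (NR) *at every $\omega>0$, such that (1.2) does not converge strongly to $0$ for some $u=x_0$.*

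*Proof.* **Step 1. A sparse set.** Choose integers $\ell_k$ independently and uniformly in $[k^{10},k^{10}+k^9)$, for $k\ge1$. The probability that $\ell_k=\ell_a+\ell_b-\ell_c$ for some $a,b,c<k$ is at most $k^{-6}$. Since $\sum_{k\ge2}k^{-6}<1$, with positive probability all nonzero differences of the $\ell_k$ are distinct.

Hoeffding's inequality on a grid of mesh $n^{-11}$ in $[0,2\pi]$, followed by the Borel–Cantelli lemma, gives almost surely

$$\sup_\omega\Big|\sum_{k\le n}\big(e^{i\omega\ell_k}-\mathbb Ee^{i\omega\ell_k}\big)\Big|=O(n^{2/3}).$$

Also $\mathbb Ee^{i\omega\ell_k}\to0$ for $\omega\notin2\pi\mathbb Z$. We can thus fix the sequence so that its nonzero differences are distinct and

$$\frac1n\sum_{k\le n}e^{i\omega\ell_k}\longrightarrow0,\qquad\omega\notin2\pi\mathbb Z. \tag{3.13}$$

Put $Z=\{-\ell_k:k\ge1\}$. Two distinct translates of $Z$ have at most one common point, and $Z$ has upper Banach density zero.

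**Step 2. A reflexive space.** Let $K\subset\ell^\infty(\mathbb Z)$ be the closed absolutely convex hull of the translates of $1_Z$.

From any sequence of distinct translates we can extract a subsequence $Z_i$ whose indicators converge pointwise to some $1_{Z_\infty}$. The set $Z_\infty$ has at most one point. After a further extraction, all $Z_i$ contain $Z_\infty$, and no other point lies in three of them. Then $\sum_i|1_{Z_i}-1_{Z_\infty}|\le2$, so the convergence is weak. By Krein's theorem, $K$ is weakly compact.

Let $B_\infty$ be the unit ball of $\ell^\infty(\mathbb Z)$, and let $\|\cdot\|_m$ be the gauge of $2^mK+2^{-m}B_\infty$. By [8], the space $Y$ of all $f$ with

$$|f|^2=\sum_{m\ge1}\|f\|_m^2<\infty$$

is reflexive and is continuously included in $\ell^\infty(\mathbb Z)$. Its unit ball $W$ is translation invariant, and

$$K\subset W\subset2^mK+2^{-m}B_\infty,\qquad m\ge1. \tag{3.14}$$

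**Step 3. Renorming.** Consider finite martingales $f_i=f_{i-1}+\varepsilon_id_i$ with values in $W$. Here the $\varepsilon_i$ are independent random signs, and $d_i$ depends only on earlier signs. Given $\delta>0$, call a step *large* if $\|d_i\|_\infty\ge\delta$. Let $N_\delta(f)$ be the supremum of the expected number of large steps, over all such martingales with $f_0=f$. We claim that $N_\delta$ is bounded on $W$.

At each large step choose, using only earlier signs, an integer $k_i$ and a sign $\zeta_i$ with $\zeta_id_i(k_i)\ge\delta/2$. Put $L(g)=\sum\varepsilon_i\zeta_ig(k_i)$, where the sum is over the first $n$ large steps, or over all of them if there are fewer. If $f_*$ is the terminal value of the martingale, then

$$\mathbb EL(f_*)=\mathbb E\sum\zeta_id_i(k_i)\ge\frac{n\delta}2\,\mathbb P(\text{there are at least }n\text{ large steps}).$$

Number these steps from $1$ to $n$. For a translate of $Z$, record the first step whose point $k_i$ belongs to it. Record also the first later step, if there is one, whose point is different and belongs to it. These two numbers determine predictably which terms occur in $L$, because two distinct points determine the translate.

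Thus each value of $L$ on a translate of $1_Z$ is zero or one of at most $n^2$ martingale sums. Each of these sums has at most $n$ nonzero increments, all of modulus one. The exponential moment bound for martingales and (3.14) give

$$\mathbb EL(f_*)\le2^m\sqrt{2n\log(2n^2)}+2^{-m}n.$$

Choose $m$ and then $n$ large. The probability of $n$ large steps is then at most $1/2$, for every martingale. Restarting after each group of $n$ large steps gives $N_\delta\le2n$, as claimed.

The function $N_\delta$ is even and translation invariant. Joining two martingales by an initial step shows that

$$N_\delta\Big(\frac{f+g}2\Big)\ge\frac{N_\delta(f)+N_\delta(g)}2+1_{\{\|f-g\|_\infty\ge2\delta\}}.$$

Being bounded and midpoint concave, it is concave. Define

$$\Psi(f)=|f|^2+\sum_{i\ge1}c_i\big(N_{1/i}(0)-N_{1/i}(f)\big),$$

where the $c_i>0$ are so small that the sum is at most $1/100$ on $W$. The function $\Psi$ is even, convex and bounded, hence Lipschitz on $\frac34W$. The set $W'=\{f\in W:\Psi(f)\le1/4\}$ lies between $\frac25W$ and $\frac12W$. It is the unit ball of an equivalent translation invariant norm on $Y$.

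If $f,g\in W'$ and $\|f-g\|_\infty\ge2/i$, then $\Psi((f+g)/2)\le1/4-c_i$. By the Lipschitz property, the new norm of $(f+g)/2$ is bounded away from one, uniformly for such pairs.

Let $X$ be the dual of the renormed space. The coordinate functionals $e_k$ span a dense subspace of $X$. Hence $X$ is separable, and the norm of $Y=X^*$ is weak* uniformly rotund. By Šmulyan's criterion, the norm of $X$ is uniformly Gâteaux differentiable.

The shift $Ue_k=e_{k+1}$ is a surjective isometry of $X$. It has no nonzero fixed vector. Indeed, by (3.14), the Cesàro averages of the translates of any $f\in Y$ tend uniformly to zero. By reflexivity they tend weakly to zero in $Y$, so every translation invariant functional vanishes at $f$.

**Step 4. The operator and the parameters.** Let $E=L^2([0,1);X)$. This space is separable and reflexive. Its norm is uniformly Gâteaux differentiable, as one sees by integrating the second differences of $\|\cdot\|_X^2$ in bounded directions.

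Extend each $\xi\in E$ to $\mathbb R$ by $\xi(s+1)=U\xi(s)$, and put $T(h)\xi=\xi(\cdot+h)$. This is a continuous group of isometries with no nonzero invariant vector. Let $-A$ be its generator. Take $u=x_0$ with $u(s)=e_{\lfloor s\rfloor}$, and put

$$r_n=\frac1{16(n+1)},\qquad t_n=\int_{s_n}^{s_{n+1}}\Big(e^{-s}+\sum_{k\ge1}\frac1k1_{[\ell_k,\ell_k+1)}(s)\Big)ds.$$

Then (1.3) holds and $t_n\le1/8$. Up to terms tending to zero, a sum in (NR) equals

$$\int_0^1e^{i\omega s}ds\ \sum_{k=a}^b\frac{e^{i\omega\ell_k}}k,\qquad a\to\infty,\quad b=O(a).$$

The integral vanishes if $\omega\in2\pi\mathbb Z$, $\omega>0$. For the other frequencies, (NR) follows from (3.13) by partial summation.

Fix a large integer $N$. Let $f$ be the indicator of $Z+\ell_N+1$, and put $\psi(\xi)=\int_0^1\langle\xi(s),f\rangle ds$. The norm of $\psi$ is bounded independently of $N$. The function $g(h)=\psi(T(h)u)$ is the piecewise linear interpolation of $f$, so it is nonnegative and $1$-Lipschitz.

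Let $n$ be the first index with $s_n\ge\ell_N+1$. Each resolvent $J_r$ averages $T(h)$ against the exponential distribution with mean $r$. Hence $J_{r_{n-1}}\cdots J_{r_i}$ averages $T(h)$ against a distribution with mean $s_n-s_i$ and standard deviation at most $1/8$. Therefore

$$\psi(J_{r_{n-1}}\cdots J_{r_i}u)\ge\max\{0,\ g(s_n-s_i)-1/8\}.$$

The right side is at least $1/4$ if $[s_i,s_{i+1})$ meets $[\ell_k,\ell_k+\frac12]$ for some $k\le N$.

By linearity, $x_n$ is a convex combination of these resolvent products. The coefficient of the $i$th product is at least $t_i\prod_{i<i'<n}(1-t_{i'})$. For the indices just described with $N/2<k\le N$, the sum of the $t_i$ is at least $1/4$. The products $\prod(1-t_{i'})$ for these indices are bounded below by a positive absolute constant. Thus $\psi(x_n)$ is bounded away from zero independently of $N$, and $x_n\not\to0$. □

The condition (NC) is not claimed to be necessary for convergence. We do not know whether it can be omitted in uniformly smooth spaces when (NR) holds at every frequency.

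We turn to stability in the sense of [21]. Let $A^n$ be $m$-accretive operators with $D(A^n)=D(A)$ and

$$\mathcal H(A^nx,Ax)\le g(\|x\|)h_n,\qquad x\in D(A). \tag{3.15}$$

Here $\mathcal H$ is the Hausdorff distance and $g$ is bounded on bounded sets. Consider

$$z_{n+1}=(I+r_nA^n)^{-1}\big(t_nu+(1-t_n)z_n\big). \tag{3.16}$$

**Theorem 3.6.** *Assume the hypotheses of Theorem 3.1 and (3.15). If $\sum r_nh_n<\infty$ or $r_nh_n=o(t_n)$, then $z_n\to Qu$ strongly.*

*Proof.* As in [21], (3.15) and nonexpansiveness of the resolvents give

$$\|z_{n+1}-x_{n+1}\|\le(1-t_n)\|z_n-x_n\|+g(\|x_{n+1}\|)r_nh_n.$$

The sequence $\{x_n\}$ is bounded and $\sum t_n=\infty$. Either assumption therefore gives $\|z_n-x_n\|\to0$. Apply Theorem 3.1. □

By Lemma 2.3, the following corollaries apply to every $m$-accretive operator with a zero in a uniformly smooth space.

**Corollary 3.7.** *Assume (1.3) and* (NC). *The sequence (1.2) converges strongly to a zero for all $E$, $A$, $u$ and $x_0$ as in Theorem 3.1 if and only if* (NR) *holds at every $\omega>0$.*

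*Proof.* Sufficiency is Theorem 3.1. For necessity, apply Theorem 3.2 to multiplication by $i\omega$ in the Euclidean plane $\mathbb C$. □

**Corollary 3.8.** *Let $E$ and $A$ be as in Theorem 3.1, and assume (1.3). Then (1.2) converges strongly to $Qu$ in each of the following cases:*

i) *$t_n=o(r_n^2)$, and in particular when $\inf r_n>0$;*

ii) (NC) *holds and $\mathcal A$ contains only constant functions.*

*Proof.* Case i) follows from Remark 3.3. In case ii), $\Lambda(A)$ is empty. □

Case i), together with Theorem 3.6, contains Theorems 3.1, 3.4, 3.6 and 3.7 of [21], without weak continuity of $j$ or any variation condition. The assumption on $\mathcal A$ in case ii) holds whenever all trajectories of (1.1) converge weakly, for example for Bruck's demipositive operators in Hilbert spaces [2].
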